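# The Domain Complexity of Almost Every Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long training prompts must be before a typical transformer language model is fixed on prompts of every length. The model is a causal softmax transformer of any depth, with rotary positions, RMS normalization and SwiGLU layers, and the labels are next-token distributions. With $P$ parameters and head dimension $r$, almost every target is determined, among all weights of its architecture, by prompts of length at most $r+19\log_2P+101$. For every fixed alphabet this is optimal up to a constant factor. An explicit set of polynomially many such prompts already suffices, with no assumption on norms, margins or precision.

## 1 Introduction

The question of when short observations determine a whole random process goes back to Blackwell and Koopmans (1957). They showed that a hidden Markov model is determined by the probabilities of words whose length is bounded in terms of its number of states. Results of this kind rely on a state of fixed dimension.

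A transformer has no such state, since its memory grows with its input. Yet it is trained on contexts of bounded length, and we would like to know what that training says about longer ones.

Yang, Li, Ben-David and Srebro (2026) formalize this as identification along a hierarchy of finite domains. They call the first level that determines the target its *domain complexity*. Their no-free-lunch theorem shows that this level has no bound in terms of the hypothesis class alone. The task is therefore to compute it for the pairs of class and hierarchy that matter, and their central example is transformers along the length hierarchy.

For that pair the worst case is discouraging. With binary labels there is no computable bound, even for two layers (Yang, Bergsträßer et al., 2026). This does not say what happens for a typical target. It also leaves aside the object that language modeling fits, which is a distribution over the next token.

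Our question is: given the next-token distributions of a typical transformer on all prompts of length at most $N$, how large must $N$ be before they determine the model on all prompts?

For a fixed alphabet, the answer is
$$N=\Theta(r+\log P)$$
for almost every choice of weights (Theorem 1). Depth, width and the number of heads enter only through the logarithm. The term $\log P$ is needed to have as many observations as unknowns. The term $r$ is needed to see as many distances as a head has rotary coordinates. Nothing else forces longer prompts.

The difficulty is that only the target is generic. A competing model may have arbitrary weights, chosen with knowledge of the target. The prompts are discrete and short, so we cannot perturb an input or let its length grow. We instead treat the competitor as an analytic function of the target and apply Ax's (1971) theorem on the transcendence of exponentials. On all but polynomially many prompts, equal outputs force the two networks to evaluate the same exponentials.

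We also treat other hierarchies, approximate labels and finite-precision weights. Finally, we show that the exceptional targets cannot be ignored: some need length polynomial in the width.

**Organization.** Section 2 defines the model and the learning goal. Section 3 states the main results and compares them with earlier work. Section 4 gives the extensions. Full proofs are in the appendices.

## 2 Transformers along the Length Hierarchy

### 2.1 Setup

Let $\Sigma$ be an alphabet of size $V\ge2$. A *prompt* is a word $w\in\Sigma^+$. For $0\le\delta<|w|$, write $w-\delta$ for $w$ with its last $\delta$ letters removed.

The architecture has $L\ge1$ layers and residual dimension $d$. Each layer has $H\geq1$ heads of even dimension $r\geq 2$, and $n$ neurons. We assume $H<d<n$, as is the case in practice. Fix $\varepsilon>0$ and put
$$\rho(x)=\sqrt{\varepsilon+|x|^2},\qquad \hat x=x/\rho(x).$$
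Fix also a block-diagonal rotation $R$ of $\mathbb R^r$ with distinct angles $\omega_1,\dots,\omega_{r/2}\in(0,\pi)$, where $e^{i\omega_1}$ is transcendental. The usual rotary angles (Su et al., 2024) have $\omega_1=1$, so they qualify by Lindemann's theorem.

**Definition 1 (Transformer).** If $w$ ends in $b$, let $x^0_w=e_b\in\mathbb R^d$. Layer $\ell$ has its own weights and computes
$$s^\ell_h(w,\delta)=\big\langle Q_h\hat x^{\ell-1}_w,\ R^\delta K_h\hat x^{\ell-1}_{w-\delta}\big\rangle,\qquad \alpha^\ell_h(w,\cdot)=\operatorname{softmax}\,s^\ell_h(w,\cdot),$$
$$y^\ell_w=x^{\ell-1}_w+\sum_{h=1}^H\sum_{\delta=0}^{|w|-1}\alpha^\ell_h(w,\delta)\,W_h\hat x^{\ell-1}_{w-\delta},$$
$$x^\ell_w=y^\ell_w+\sum_{i=1}^n\sigma(z_i)\,p_i,\qquad z_i=\langle g_i,\hat y^\ell_w\rangle,\qquad p_i=z_i\langle u_i,\hat y^\ell_w\rangle\,c_i .$$
Here $\sigma(z)=e^z/(1+e^z)$, $Q_h,K_h\in\mathbb R^{r\times d}$ and $g_i,u_i,c_i\in\mathbb R^d$. Each $W_h$ is a product of a $d\times r$ and an $r\times d$ weight matrix. The output is
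$$f_\theta(w)=\operatorname{softmax}(U\hat x^L_w),\qquad U\in\mathbb R^{V\times d}.$$

The weights form a vector $\theta\in\mathbb R^P$, with $P=2Vd+L(4Hrd+3nd)$. This is the LLaMA architecture (Touvron et al., 2023), with normalization gains and constant scale factors absorbed into the adjacent matrices. "Almost every" refers to Lebesgue measure on $\mathbb R^P$.

### 2.2 Learning Goal

**Definition 2 (Domain complexity).** The domain complexity $N(\theta)$ is the least $N\ge1$ such that every $\theta'\in\mathbb R^P$ with $f_{\theta'}=f_\theta$ on $\Sigma^{\le N}$ has $f_{\theta'}=f_\theta$ on $\Sigma^+$. It is $\infty$ if there is no such $N$.

This is the pointwise, algorithm-agnostic domain complexity of Yang, Li et al. (2026), with distributions as labels. From level $N(\theta)$ on, every learner that returns a consistent member of the class is correct at all lengths. We call $\theta$ the *target* and $\theta'$ the *competitor*.

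## 3 The Exact Rate of Length Generalization

**Theorem 1 (Domain complexity of almost every transformer).** For almost every $\theta\in\mathbb R^P$,
$$\max\Big\{\frac r{V^2},\ \log_V(Ln)-1\Big\}\ \le\ N(\theta)\ \le\ r+19\log_2P+101 .$$
In particular, for each fixed alphabet, $N(\theta)=\Theta(r+\log P)$.

The last statement follows from $P\le9Vr(Ln)^2$. For $P=10^{10}$ and $r=128$, the upper bound is below $900$.

### 3.1 A Polynomial Test Set

The upper bound uses few of the short prompts. Set
$$t=\lceil\log_2H\rceil+10,\qquad M=14t,\qquad m=M+\lceil5\log_2P\rceil,\qquad N_0=m+r+2 .$$
Since $H\le P/16$, we have $N_0\le r+19\log_2P+101$.

**Definition 3 (Test set).** The set $\mathcal T$ consists of all nonempty prefixes of the words
$$b^kvb\ \ (0\le k\le r+1),\qquad ab^kvb\ \ (0\le k\le r),\qquad vb^r,$$
where $a\ne b$ are letters and $v\in\{a,b\}^m$.

Thus $\mathcal T\subseteq\Sigma^{\le N_0}$ and $|\mathcal T|=P^{O(1)}$.

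**Definition 4 (Copy).** The competitor is a *copy* of the target if, on every prompt in $\Sigma^+$, the two networks have:

- the same output;
- in each layer, the same multiset of preactivations $z_i$;
- in the first layer, the same multiset of attention patterns $\alpha_h^1(w,\cdot)$.

**Theorem 2 (Test set).** For almost every $\theta$, every $\theta'\in\mathbb R^P$ with $f_{\theta'}=f_\theta$ on $\mathcal T$ is a copy of $\theta$.

*Proof sketch.* Otherwise a bad competitor can be chosen as an analytic function of the target. Each new prompt makes both networks evaluate new exponentials. Ax's theorem allows at most $2P$ unexpected algebraic relations among them in total. So at nearly every prompt, the competitor's new exponents span the same rational space as the target's, modulo earlier exponents. Comparing poles then matches neurons and heads, from the last layer downward.

The first attention layer needs a different argument, because all prompts share its exponentials. Its output is a sum of $H$ fractions on a Boolean cube. We show that a cube of dimension $O(\log H)$ separates these fractions. ∎

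### 3.2 Shorter Prompts Do Not Suffice

**Proposition 3 (Lower bounds).** For almost every $\theta$, we have $N(\theta)\ge r/V^2$ and $N(\theta)\ge\log_V(Ln)-1$.

*Proof sketch.* Below the first threshold, a query matrix can be changed without changing any observed score. Below the second, there are fewer labels than preactivations. Both cases give a consistent competitor that is not a copy. By Theorem 2, it errs on a longer prompt. ∎

**Existing Results.** Huang et al. (2025) prove length generalization in the limit, without a rate. Chen, Ma and Li (2025) give rates for one-layer and restricted two-layer C-RASP. Izzo, Nichani and Lee (2025) give approximate guarantees for one and two layers. Yang, Bergsträßer et al. (2026) prove uncomputability in general and an exponential rate at fixed precision. Henry, Rizvi-Martel and Hahn (2026) treat fixed-precision transformers of any depth, with bounds that depend on the number format and grow at least linearly in the depth. These rates are for the worst case. Theorem 1 gives the typical rate for real weights and distributional labels.

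**Comparison with Identifiability.** Recovering a network from the singularities of its input-output map goes back to Fefferman (1994); see also Vlačić and Bölcskei (2019). Henry, Marchetti and Kohn (2025) study generic identifiability of attention, and Konda (2026a,b) treats deep normalized attention and LLaMA-style decoders. Sontag (2002) shows that $2P+1$ generic real experiments identify an analytic model, and Sarangi et al. (2026) identify networks from finitely many real probes. We do not claim qualitative identifiability as new. Our contribution is the optimal length when the inputs are words over a fixed, possibly binary, alphabet. The counting device in Lemma 11 is the predimension used in the model theory of exponential fields (Zilber, 2005; Kirby, 2010).

## 4 Extended Discussions

### 4.1 Other Hierarchies

Theorem 2 does not refer to an ordering of prompts. Along any hierarchy on $\Sigma^+$, almost every target is therefore identified by the first level containing $\mathcal T$. A hierarchy can postpone that level, in line with the no-free-lunch theorem. One that lists $\mathcal T$ first needs only $P^{O(1)}$ examples.

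### 4.2 Approximation

Small error on the test set gives small error at all lengths at once.

**Corollary 4 (Stability).** For almost every $\theta$ and every compact box $B\ni\theta$, there are $C,\eta>0$ such that every $\theta'\in B$ satisfies
$$\sup_{w\in\Sigma^+}|f_{\theta'}(w)-f_\theta(w)|\ \le\ C\max_{w\in\mathcal T}|f_{\theta'}(w)-f_\theta(w)|^{\eta}.$$

### 4.3 Finite-Precision Weights

Stratifying by precision gives finite classes. A null set could in principle contain all of them, but the exceptional set here does not.

**Corollary 5 (Most finite-precision targets).** Fix the architecture and a compact box $B$ with nonempty interior. For all but an $O(2^{-k})$ fraction of the targets in $B\cap2^{-k}\mathbb Z^P$, every competitor in $B$ that agrees with the target on $\mathcal T$ agrees with it on $\Sigma^+$.

### 4.4 Exceptional Targets

The logarithmic rate does not hold for every target.

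**Proposition 6.** Every architecture has a target with $N(\theta)\ge(n/V)^{1/V}-1$.

## 5 Conclusion

Over a fixed alphabet, almost every transformer has domain complexity $\Theta(r+\log P)$ along the length hierarchy. Short contexts therefore contain all the information about a typical model. Whether exceptional targets admit any computable bound from next-token distributions remains open.

## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 1971.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.
- T. Chen, T. Ma and Z. Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, 1967.
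- D. Gottlieb. A certain class of incidence matrices. *Proc. AMS*, 1966.
- M. Henry, M. Rizvi-Martel and M. Hahn. Quantitative generalization bounds for multi-layer transformers. arXiv:2610.35715, 2026.
- N. Henry, G. Marchetti and K. Kohn. Geometry of lightning self-attention. *ICLR*, 2025.
- X. Huang et al. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.
- Z. Izzo, E. Nichani and J. Lee. Quantitative bounds for length generalization in transformers. 2025.
- J. Kirby. Exponential algebraicity in exponential fields. *Bull. LMS*, 2010.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.
- S. Sarangi et al. Finite probes suffice. arXiv:2609.33901, 2026.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
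- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.
- H. Touvron et al. LLaMA: Open and efficient foundation language models. 2023.
- V. Vlačić and H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang and A. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.
- C. Yang, Z. Li, S. Ben-David and N. Srebro. Hierarchical domain generalization. arXiv:2607.16528, 2026.
- B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Ann. Pure Appl. Logic*, 2005.

## A Auxiliary Definitions

A prompt is *constant* if it is a power of one letter. All states at $a^k$ equal those at $a$, since attention averages identical values.

**Exponents.** The *base exponents* are the preactivations at one-letter prompts, together with the first-layer scores
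$$\langle Q_h\hat e_b,R^\delta K_h\hat e_a\rangle\qquad(a,b\in\Sigma,\ 0\le\delta<N_0).$$
A nonconstant prompt $w$ of length at most $N_0$ also has *own exponents*. These are its $Ln$ preactivations and the differences $s_h^\ell(w,\delta)-s_h^\ell(w,0)$ for $\ell\ge2$ and $\delta\ge1$. Their number $m_w$ is at most $Ln+LHN_0$. Constant prompts have no own exponents.

**Units and gates.** The own exponents are grouped into *sublayers* $1,\dots,2L-1$: the neurons of layer 1, the heads of layer 2, the neurons of layer 2, and so on. A *unit* is a neuron or head in one of these sublayers. If its exponents at $w$ are $\zeta_1,\dots,\zeta_k$, its *gates* are the entries of $\operatorname{softmax}(0,\zeta_1,\dots,\zeta_k)$. The output of a sublayer is affine in its gates.

**The formal network.** Replace the exponential of each exponent $\zeta$ by an independent positive variable $E_\zeta$. Every state becomes a real-analytic algebraic function of $(\theta,E)$ on a connected domain. We call this the *formal network*.

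Let $\kappa$ be the difference of the first two rows of $U$, and let $F_w=\langle\kappa,\hat x_w^L\rangle$. This logit difference is determined by $f_\theta(w)$.

The proof of Theorem 2 cites two results.

**Ax's theorem** (Ax, 1971, Theorem 3). Let $\zeta_1,\dots,\zeta_k$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta_1,\dots,\zeta_k,e^{\zeta_1},\dots,e^{\zeta_k})\ \ge\ k+\operatorname{rank}\big(\partial\zeta_i/\partial\theta_j\big).$$

**Gottlieb's theorem** (Gottlieb, 1966). If $j\le k$ and $j+k\le s$, the inclusion matrix between the $j$-subsets and the $k$-subsets of an $s$-set has rank $\binom sj$ in characteristic zero.

## B Proofs for the Test Set

### B.1 The Target Alone

Let $\mu_{h,a}(w)$ be the total weight that head $h$ of layer 1 gives to the occurrences of $a$ in $w$.

**Lemma 7.** The following hold in the formal network.

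1. Fix $\ell\ge0$. Let $w$ range over the letters and, if $\ell\ge1$, the nonconstant prompts. Then the vectors $x_w^\ell$ jointly fill an open set. For $\ell\ge1$, the Jacobian of $x_w^\ell$ in the variables of the layer-$\ell$ neurons at $w$ has generic rank $d$.
2. Fix $h$ and $a$. The functions $1$ and $\mu_{h,a}(w)$, for nonconstant $w$ containing $a$, are linearly independent over $\mathbb R$.

*Proof.* (1) The embeddings are free, which settles $\ell=0$. No $y_w^\ell$ vanishes identically, as we see by setting all $W_h$ and $c_i$ to zero. Hence the $p_i$ generically span $\mathbb R^d$ at each $w$. The gates multiplying them are separate variables for different $w$.

(2) The function $\mu_{h,a}(w)$ is a ratio of two nonproportional linear forms. Its denominator determines $w$. So each of these functions has a pole that the others lack. ∎

**Lemma 8.** The exponentials of the target's exponents are algebraically independent over $\mathbb R(\theta)$.

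Consequently, a function of the formal network that vanishes after substituting $E_\zeta=e^\zeta$ vanishes identically. Indeed, a nonzero algebraic function satisfies a polynomial equation with nonzero constant term, and that term survives the substitution. We use this throughout to check statements about the target in the formal network.

*Proof.* We use induction along the network, starting with the first-layer scores. The formal network is then valid for the inputs of the heads or neurons being added.

We first prove linear independence over $\mathbb Q$ modulo constants. Suppose a relation involves one of the new heads or neurons. Its weight $Q_h$ or $g_i$ occurs only in its own terms, and linearly. So those terms alone sum to zero.

For a head, vary $Q_h$ and $K_h$ and read off the first rotation block. This gives
$$\sum_{w,\delta}\lambda_{w,\delta}\,e^{i\omega_1\delta}\,\hat x_w\otimes\hat x_{w-\delta}=0,\qquad\lambda_{w,\delta}\in\mathbb Q.$$
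In the first layer, the sum is over pairs of letters and distances. By Lemma 7(1) and $d\ge2$, the tensors of different ordered pairs of states are linearly independent functions. Each coefficient is a rational polynomial in the transcendental number $e^{i\omega_1}$, so $\lambda=0$.

For a neuron, we get $\sum_w\lambda_w\hat y^\ell_w=0$. If $\ell\ge2$, set the $W_h$ of layer $\ell$ to zero and apply Lemma 7(1). If $\ell=1$, scale all embeddings toward zero, take the leading term, and keep its part linear in $W_1$. This gives $\sum_w\lambda_w\mu_{1,a}(w)=0$ for every $a$. By Lemma 7(2), $\lambda_w=0$ for nonconstant $w$, and then also for letters.

Now let $\zeta_1,\dots,\zeta_k$ be all exponents so far. For all but countably many real $\gamma$, they remain independent after adjoining $\gamma\theta_1,\dots,\gamma\theta_P$. Ax's theorem gives transcendence degree at least $k+2P$. The field concerned is algebraic over the field generated by the $k+2P$ elements $\theta_j$, $e^{\gamma\theta_j}$ and $e^{\zeta_i}$. These elements are therefore algebraically independent. ∎

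**Lemma 9.** Let $w$ be nonconstant. The following hold in the formal network.

1. The states $x_w^\ell$ for $\ell\ge1$, and $y_w^\ell$ for $\ell\ge2$, have generic Jacobian rank $d$ in the own variables of $w$.
2. A nonzero rational combination of the exponents of sublayer $j\ge2$ at $w$ depends on some variable of sublayer $j-1$ at $w$.
3. Let $\lambda\ne0$ be a real vector indexed by the own exponents of $w$, and put $\partial_\lambda=\sum_\zeta\lambda_\zeta E_\zeta\,\partial/\partial E_\zeta$. Then $\partial_\lambda F_w\ne0$.

*Proof.* (1) Use Lemma 7(1). For $y_w^\ell$, first set the $W_h$ of layer $\ell$ to zero.

(2) For neurons, the combination is $\langle g,\hat y_w\rangle$ with $g$ a free vector. The state $y_w$ depends on the preceding attention gates because $x_w\ne x_{w-1}$. For heads, the combination is a polynomial in $\hat x_w$ with no constant term, whose coefficients involve no own variable of $w$. It is nonzero by Lemma 8, so Lemma 7(1) applies.

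(3) Choose a unit on which $\lambda\ne0$, and set the output weights of all other units to zero. Then $x_w^L=y_w^1+\sum_j\alpha_jv_j$, where the $\alpha_j$ are the gates of the chosen unit. The $v_j$ involve no own variable of $w$. They are not all equal: for a neuron they are $0$ and $p_i$, and for a head we use $y_w^1\ne y_{w-1}^1$, which follows from Lemma 8. With $\lambda_0=0$,
$$\partial_\lambda x_w^L=\sum_{j<k}\alpha_j\alpha_k(\lambda_j-\lambda_k)(v_j-v_k).$$
If this vanished identically, every product $(\lambda_j-\lambda_k)(v_j-v_k)$ would vanish. One of the two sequences would then be constant, which is false. Finally, normalization is a diffeomorphism onto the unit ball and $\kappa$ is free. ∎

### B.2 Most Prompts Are Good

The pairs $(\theta,\theta')$ that agree on $\mathcal T$ form a real-analytic set, hence a countable union of analytic submanifolds. Violating Definition 4 at a given prompt is an open condition, and there are countably many prompts.

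Suppose Theorem 2 fails. By Sard's theorem, the projection to $\theta$ is a submersion at some violating point of one of these submanifolds. So there is an analytic map $\theta\mapsto\theta'(\theta)$ on a ball such that the two networks agree on $\mathcal T$, while $\theta'(\theta)$ is never a copy. The rest of this appendix contradicts that.

All quantities are now elements of the fraction field of the analytic functions on this ball. Primes refer to the competitor. The *closure* of a subfield means its relative algebraic closure in this field. Let $\mathbb W$ be the closure of $\mathbb R(\theta,\theta')$.

For prefix-closed $Y\subseteq\mathcal T$, define:

- $\Lambda_Y$, the $\mathbb Q$-span of $\mathbb R$, the base exponents, and the own exponents of the prompts in $Y$, for both networks;
- $\Lambda_Y^{\rm tar}$, the same span for the target alone;
- $\mathbb K_Y$, the closure of $\mathbb W(e^\zeta:\zeta\in\Lambda_Y)$.

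The field $\mathbb K_Y$ contains $\Lambda_Y$ and all states of both networks at prompts in $Y$.

A nonconstant $w\in\mathcal T$ is *good* if there is a prefix-closed $Y\subseteq\mathcal T$, containing the proper prefixes of $w$ but not $w$, such that:

- the target's own exponentials at $w$ are algebraically independent over $\mathbb K_Y$;
- the own exponents of the two networks at $w$ have the same $\mathbb Q$-span modulo $\Lambda_Y$.

Whenever $w$ is good, $Y$ denotes such a set. By Lemma 9(1), each state listed there then has algebraically independent coordinates over $\mathbb K_Y$. The same holds for its normalization.

**Lemma 10.** Let $w$ be good. Let $\mathbb K^j$ be the closure of $\mathbb K_Y$ together with the target's own exponentials at $w$ in sublayers up to $j$. Then the inputs of sublayer $j$ of both networks lie in $\mathbb K^{j-1}$. Moreover, the exponentials of that sublayer satisfy
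$$E'_i=\gamma_i\prod_kE_k^{A_{ik}},\tag{1}$$
where $0\ne\gamma_i\in\mathbb K^{j-1}$ and $A$ is an invertible rational matrix.

*Proof.* By induction the inputs lie in $\mathbb K^{j-1}$, and so does each exponent $\zeta'$ of the competitor's sublayer $j$. Modulo $\Lambda_Y$, write $\zeta'$ as a combination of the target's own exponents. Suppose the last sublayer that occurs is $j'>j$. Differentiation in a variable of sublayer $j'-1$ kills $\zeta'$, $\Lambda_Y$ and all target exponents before sublayer $j'$. This contradicts Lemma 9(2). So the invertible matrix relating the two sets of own exponents is block triangular, which gives (1). ∎

**Lemma 11.** Fewer than $P^5/2$ prompts in $\mathcal T$ fail to be good.

*Proof.* Define
$$\operatorname{def}(Y)=\operatorname{trdeg}_{\mathbb R}\mathbb K_Y-\dim_{\mathbb Q}(\Lambda_Y/\mathbb R).$$
Each new independent exponent adds at most one to the transcendence degree. So $\operatorname{def}$ is nonincreasing in $Y$ and at most $2P$. It is nonnegative by Ax's theorem.

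Call the addition of a prompt $w$ to $Y$ *tight* if it leaves $\operatorname{def}$ unchanged. Any sequence of additions has at most $2P$ steps that are not tight.

*Step 1: tight additions.* At a tight step, the exponentials of a basis of $\Lambda_{Y\cup\{w\}}/\Lambda_Y$ are algebraically independent over $\mathbb K_Y$. So every rational functional $\lambda$ on this quotient defines a derivation $\partial$ of $\mathbb K_{Y\cup\{w\}}$ over $\mathbb K_Y$, with $\partial e^\zeta=\lambda(\zeta)e^\zeta$.

Suppose $\lambda$ kills the competitor's own exponents at $w$. Then $\partial F_w=\partial F'_w=0$. By Lemma 9(3), $\lambda$ kills the target's own exponents too. Thus, modulo $\Lambda_Y$, the target's own exponents lie in the span of the competitor's.

*Step 2: the excess is small.* Put $\operatorname{exc}(Y)=\dim_{\mathbb Q}(\Lambda_Y/\Lambda_Y^{\rm tar})$. By Lemma 8, adding $w$ enlarges $\Lambda_Y^{\rm tar}$ by exactly $m_w$ dimensions. It enlarges $\Lambda_Y$ by at most $m_w$ at a tight step, and by at most $2m_w$ otherwise. Therefore, for every $Y$,
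$$\operatorname{exc}(Y)\le X:=HV^2N_0+VLn+2P(Ln+LHN_0).$$
The first two terms count the competitor's base exponents.

*Step 3: counting at one length.* Fix $k$, and start with $Y$ equal to the prompts of $\mathcal T$ shorter than $k$. Add prompts of length $k$ by non-tight steps for as long as possible. This adds at most $2P$ prompts. Every remaining prompt of length $k$ is tight over the resulting $Y$.

Suppose the target's own exponents at a remaining $w$ are dependent modulo $\Lambda_Y$. Then a nonzero combination of them lies in $\Lambda_Y$. For different $w$, these combinations are independent modulo $\Lambda_Y^{\rm tar}$. So this happens for at most $X$ prompts.

At any other remaining nonconstant $w$, the target's $m_w$ exponents are independent modulo $\Lambda_Y$ and lie in the span of the competitor's $m_w$ exponents. The spans are therefore equal. Tightness gives algebraic independence, so $w$ is good.

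At most $V+2P+X$ prompts of each length are thus not good. The inequalities $V\le P/4$, $LH\le P/16$, $Ln\le P/6$ and $P\ge42$ make this less than $P^3N_0/50$. Since $r\le P/8$, we also have $N_0\le5P$. The total is less than $P^3N_0^2/50\le P^5/2$. ∎

**Choice of a tag.** Fix letters $a\ne b$. In Definition 3, write $v=\tau\xi$ with $|\xi|=M$. There are at least $P^5$ choices of the *tag* $\tau$. Consider the prompts
$$b^k\tau\xi b\ \ (0\le k\le r+1),\qquad ab^k\tau\xi b\ \ (0\le k\le r),\tag{2}$$
$$\tau\xi b^k\ \ (0\le k\le r),\tag{3}$$
with $\xi\in\{a,b\}^M$. A given prompt has form (2) for at most one tag, and form (3) for at most one tag. By Lemma 11, we can fix $\tau$ so that all prompts (2) and (3) are good.

### B.3 Matching the Upper Layers

Fix a good prompt and a sublayer $j$, and write $\Bbbk=\mathbb K^{j-1}$. By (1), both $E$ and $E'$ are monomials, with nonzero coefficients, in suitable roots of the $E_k$. We work on the torus over $\overline{\Bbbk}$ that has these roots as coordinates. It is a finite unramified Galois cover of both the $E$-torus and the $E'$-torus.

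An irreducible Laurent polynomial in $E$, or in $E'$, stays squarefree on this cover. Its factors are permuted transitively by the deck transformations, which only rescale coefficients. So its factors all have the same Newton polytope up to translation. Since Newton polytopes add under multiplication, we obtain:

> $(\ast)$ If irreducible Laurent polynomials in $E$ and in $E'$ share a factor on the cover, then their Newton polytopes are homothetic.

**Lemma 12.** Suppose an affine function of the target's gates in this sublayer depends on every unit, and equals an affine function of the competitor's gates. The coefficients may lie in $\overline{\Bbbk}$. Then the units can be paired so that paired units have the same gates up to order.

*Proof.* Each unit $u$ has a denominator $Z_u=1+\sum E$, whose Newton polytope is a simplex. The poles of the function are exactly the factors of the $Z_u$. They are also exactly the factors of some set of the competitor's denominators $Z'_v$.

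Within each network, the simplices of different units span independent directions. By $(\ast)$, each $Z_u$ therefore shares factors with exactly one $Z'_v$, and different $u$ give different $v$. So $Z'_v$ is $Z_u$ times a single term. The gates are the terms of a denominator divided by that denominator, so they agree up to order. ∎

The lemma extends to vector-valued functions by taking a generic linear combination of coordinates.

**Lemma 13.** There is an orthogonal matrix $O$ over $\mathbb W$ such that $x_w^L=Ox_w'^L$ for every good $w$.

*Proof.* Work in the last sublayer at a good $w$, and write $\sigma_i=\sigma(z_i)$. Put
$$x=y+\sum_i\sigma_ip_i,\qquad \Phi=\langle\kappa,x\rangle=\beta_0+\sum_i\beta_i\sigma_i,\qquad q=\varepsilon+|x|^2 .$$
The $p_i$ span $\Bbbk^d$ and $d\ge2$, so $q$ is an absolutely irreducible quadratic in $\sigma$. Equality of outputs gives
$$\Phi^2q'=\Phi'^2q.\tag{4}$$

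*Step 1: the gates agree.* All $\beta_i$ are nonzero, and $\Phi$ vanishes at no point of $\{0,1\}^n$. So the numerator of $\Phi$, as a polynomial in $E$, is irreducible and has the unit cube as its Newton polytope. Let $Z$ be a component of its zero set on the cover.

By $(\ast)$, $Z$ is not a pole of any $\sigma'_i$. Also $q$ is not identically zero on $Z$. By (4), $\Phi'$ vanishes on $Z$. The reduced numerator of $\Phi'$ is irreducible, and its Newton polytope has its vertices in the competitor's $\{0,1\}^n$. By $(\ast)$ it has $2^n$ vertices, so it is the whole cube, and the two cubes have parallel edges.

After renumbering, $\sigma_i'$ is therefore an algebraic function of $\sigma_i$ alone, and $\beta_i'\ne0$. On $Z$, the only relation among the $d\sigma_i$ is $\sum_i\beta_i\,d\sigma_i=0$. Hence $(\beta_i'/\beta_i)\,d\sigma_i'/d\sigma_i$ is the same for all $i$ on $Z$. Since $n\ge3$, any two of the $\sigma_i$ are algebraically independent on $Z$, so this quantity is constant. Thus $\sigma_i'$ is affine in $\sigma_i$. Lemma 12, applied to $\sum_i\sigma_i$, gives $\sigma_i'\in\{\sigma_i,1-\sigma_i\}$.

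*Step 2: the states agree up to rotation.* Now (4) is a polynomial identity in $\sigma$, so $q'$ is a nonzero scalar multiple of $q$. The linear part of $x'$ then has rank $d$. The critical points of $q$ and $q'$ are the zeros of $x$ and $x'$, and both critical values equal $\varepsilon$. Hence $q'=q$, and $x=Ox'$ for an orthogonal $O$ over $\Bbbk$.

We have $Op_i'=\pm p_i$, so $O$ maps the line of $c_i'$ to the line of $c_i$. There are $n>d$ such lines in general position. These conditions determine $O$ up to a scalar and are defined over $\mathbb W$. Orthogonality makes the scalar algebraic, so $O$ has entries in $\mathbb W$. Also $F_w=F_w'$ gives $O\kappa'=\kappa$.

*Step 3: the rotation does not depend on $w$.* Two such matrices differ by an orthogonal map that permutes the lines of the $c_i$ and fixes $\kappa$. The squared cosines between pairs of these lines are distinct functions. So the map fixes every pair of lines, and hence every line. It is then a scalar, and it fixes $\kappa$, so it is the identity. ∎

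Rotate the competitor's residual space by $O$. This keeps its weights in $\mathbb W$ and changes no exponent or output. Now $x_w^L=x_w'^L$ at every good prompt. The coordinates of $x_w^L$ are algebraically independent over $\mathbb W$, so $U$ and $U'$ have the same row differences.

Next, suppose $x_w^\ell=x_w'^\ell$ at a good prompt, for some $\ell\ge1$. By Lemma 12, after renumbering there is a set $S(w)$ of *flipped* neurons such that
$$(z_i',p_i')=\begin{cases}(z_i,p_i)&i\notin S(w),\\(-z_i,-p_i)&i\in S(w),\end{cases}\qquad\quad y_w'=y_w+\sum_{i\in S(w)}p_i .\tag{5}$$
Here $c_i'$ is parallel to $c_i$, so the numbering does not depend on $w$. Move a scalar from $c_i'$ to $u_i'$ so that $c_i'=c_i$. Then, for every $i$,
$$\langle u_i',\hat y_w'\rangle=\langle u_i,\hat y_w\rangle .\tag{6}$$

**Lemma 14.** Layers $2,\dots,L$ of the two networks are the same maps, with the same preactivations. Moreover, $x_w^1=x_w'^1$ at every good prompt of length at least $3$.

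*Proof.* Let $\ell\ge2$, and assume $x_w^\ell=x_w'^\ell$ at all good $w$ with $|w|\ge3$. We identify layer $\ell$ and prove the same equality for $\ell-1$.

*Step 1: neurons.* Put $v=\hat y_w^\ell$, whose coordinates are algebraically independent over $\mathbb W$. The $u_i$ span the residual space, so (6) gives $\hat y_w'=\Psi v$ for an invertible $\Psi$ over $\mathbb W$. Then (5) reads
$$\frac{\sqrt\varepsilon\,\Psi v}{\sqrt{1-|\Psi v|^2}}-\frac{\sqrt\varepsilon\,v}{\sqrt{1-|v|^2}}=\sum_{i\in S(w)}\langle g_i,v\rangle\langle u_i,v\rangle\,c_i .$$
Expand in power series in $v$. For either sign of each square root, the left side is odd and the right side is even. So both vanish, and $S(w)=\emptyset$. It follows that $y_w'=y_w$, $g_i'=g_i$ and $u_i'=u_i$.

*Step 2: values.* Write $x$ for $x^{\ell-1}$, and apply Lemma 12 to $y_w=y_w'$. After renumbering heads, there are permutations $\pi_h$ with $\alpha_h'(w,\pi_h\delta)=\alpha_h(w,\delta)$. The only affine relations among the gates are $\sum_\delta\alpha_h(w,\delta)=1$. Hence there are vectors $\eta_h$ such that
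$$W_h\hat x_{w-\delta}-W_h'\hat x'_{w-\pi_h\delta}=\eta_h\ \text{ for all }\delta,\qquad x_w'=x_w+\eta,\qquad\eta=\sum_h\eta_h .\tag{7}$$

Since $|w|\ge3$, some $\delta\ne0$ has $\pi_h\delta\ne0$. So $\eta_h$ has entries in $\mathbb K_Y$. The vector $W_h\hat x_w$ does not, which forces $\pi_h0=0$. Therefore
$$\frac{W_hx_w}{\rho(x_w)}-\frac{W_h'(x_w+\eta)}{\rho(x_w+\eta)}=\eta_h ,$$
where the coordinates of $x_w$ are algebraically independent over $\mathbb K_Y$.

If $\eta\ne0$, the two radicands are nonproportional irreducible polynomials. Then $1$, $1/\rho(x_w)$ and $1/\rho(x_w+\eta)$ are linearly independent over $\mathbb K_Y(x_w)$, which forces $W_h=0$. This is false, so $\eta=0$. It follows that $x_w'=x_w$, $W_h'=W_h$ and $\eta_h=0$.

*Step 3: scores.* Take $w=\tau\xi b^r$ from (3), so that $w-\delta$ is good for $0\le\delta\le r$. For these $\delta$, Step 2 and (7) give
$$W_h\hat x_{w-\pi_h^{-1}\delta}=W_h\hat x_{w-\delta}.$$
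By Lemma 7(1), $\pi_h\delta=\delta$. Put $\Delta_\delta=Q_h^\top R^\delta K_h-Q_h'^\top R^\delta K_h'$. Comparing the ratios $\alpha_h(w,\delta)/\alpha_h(w,0)$ yields
$$\hat x_w^\top\Delta_\delta\,\hat x_{w-\delta}=\hat x_w^\top\Delta_0\,\hat x_w\qquad(1\le\delta\le r).$$
The part linear in $\hat x_w$ gives $\Delta_\delta\hat x_{w-\delta}=0$. The coordinates of $\hat x_{w-\delta}$ are algebraically independent over $\mathbb W$, so $\Delta_\delta=0$. By the Cayley–Hamilton theorem, $R,\dots,R^r$ span all powers of $R$. Hence $\Delta_\delta=0$ for every $\delta$. ∎

### B.4 The First Layer

Let $\mathcal P_j$ be the space of functions of degree at most $j$ on $\{0,1\}^M$, over a field of characteristic zero. The next lemma is a uniqueness statement for partial fractions on this cube.

**Lemma 15.** Let $D_1,\dots,D_H\in\mathcal P_1$ have coefficients that are algebraically independent over $\mathbb Q$. If $q_1,\dots,q_H\in\mathcal P_2$ and $\sum_hq_h/D_h\in\mathcal P_1$, then $q_h/D_h\in\mathcal P_1$ for every $h$.

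*Proof.* Suppose, say, that $q_H/D_H\notin\mathcal P_1$. Let $\Bbbk$ be the field generated by the coefficients of $D_1,\dots,D_{H-1}$. The space
$$\mathcal W=\mathcal P_1+\sum_{h<H}D_h^{-1}\mathcal P_2$$
is defined over $\Bbbk$ and has dimension at most $HM^2$.

Write $D_H=c+\lambda$, with constant term $c$ and linear part $\lambda$. By assumption, some $f\in\mathcal W\setminus\mathcal P_1$ satisfies $(c+\lambda)f\in\mathcal P_2$. This is a linear condition on $f$. So we may take $f$ rational over $\Bbbk$ in $c$ and the coefficients of $\lambda$.

Expand $f=\sum_jf_jc^{-j}$ at $c=\infty$. Then $f_j\in\mathcal W$ and $f_{j+1}+\lambda f_j\in\mathcal P_2$. The first $f_j$ outside $\mathcal P_1$ therefore lies in $\mathcal P_2$. Let $q\ne0$ be its quadratic part.

Top-degree parts multiply in the graded ring $\mathcal A=\Bbbk[\xi]/(\xi_1^2,\dots,\xi_M^2)$. Put $k=7t-4$. By induction, $f_{j+k}$ has degree at most $k+2$, and its part of that degree is $(-\lambda)^kq$. Let $\overline{\mathcal W}$ be the image of $\mathcal W\cap\mathcal P_{k+2}$ in $\mathcal A_{k+2}$. We have shown that
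$$\lambda^k:\ \mathcal A_2\longrightarrow\mathcal A_{k+2}/\overline{\mathcal W}$$
is not injective for generic $\lambda$. This is a closed condition, so it holds for every linear form $\lambda$.

Split the $M$ coordinates into $2t$ blocks of size $7$. Let $S$ be a union of $t$ blocks, so that $|S|=k+4$, and take $\lambda=\sum_{i\in S}\xi_i$. Multiplication by $\lambda^k$ is injective on $\mathcal A_2$. To see this, group monomials by their variables outside $S$ and apply Gottlieb's theorem in degrees $0$, $1$ and $2$. So $\overline{\mathcal W}$ contains a nonzero element in which every monomial has at least $k$ variables from $S$.

A monomial of degree $k+2$ can have this property for two sets only if they share at least $k-2$ coordinates. Different choices of $S$ share at most $k-3$. The elements we obtained therefore have disjoint supports, and
$$\dim\overline{\mathcal W}\ \ge\ \binom{2t}t\ \ge\ \frac{4^t}{3t}\ \ge\ \frac{1024H\,t^3}{3t}\ >\ HM^2 .$$
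This contradicts the bound on $\dim\mathcal W$. ∎

**Proof of Theorem 2.** Fix $a\ne b$, and let $\mathcal G$ be the family (2). We drop the layer index $1$. For $w\in\mathcal G$,
$$y_w=y_b+\sum_h\mu_h(w)\,v_h,\qquad \mu_h=\mu_{h,a},\qquad v_h=W_h(\hat e_a-\hat e_b),\tag{8}$$
and the same formula holds for the competitor. Since $d>H$, the vectors $y_b,v_1,\dots,v_H$ are linearly independent.

For any $H+1$ distinct prompts of $\mathcal G$, the matrix with rows $1,\mu_1,\dots,\mu_H$ is invertible. Indeed, the rows before $\mu_h$ are annihilated by a nonzero vector that does not involve the variables of head $h$. By Lemma 7(2), that vector does not annihilate $\mu_h$. Thus any $H+1$ of the $y_w$ are linearly independent.

*Step 1: no neuron is flipped.* By Lemma 14, (5) and (6) hold on $\mathcal G$. Suppose $i\in S(w_0)$, and choose $H+1$ further prompts of $\mathcal G$. By (8) for the competitor, the $H+2$ vectors $y_w+\sum_{j\in S(w)}p_j(w)$ are affinely dependent. With the sets $S(w)$ fixed, this is an identity of the target alone. So it holds in the formal network.

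There, set $c_j=0$ for $j\ne i$, and choose $c_i$ outside the span of the $v_h$. Choose $g_i$ orthogonal to $H$ of the further vectors $y_w$, and $u_i$ orthogonal to the last one, with neither orthogonal to $y_{w_0}$. Now only the vector at $w_0$ is displaced, and it leaves the affine span of the other $H+1$. The vectors are affinely independent, a contradiction.

Hence, on $\mathcal G$,
$$y_w'=y_w,\qquad \langle g_i'-g_i,y_w\rangle=\langle u_i'-u_i,y_w\rangle=0 .\tag{9}$$

*Step 2: the denominators agree.* The $y_w$ span an affine space of dimension $H$. By (8) and (9), the vector of the $\mu_h'$ is an invertible affine function of the vector of the $\mu_h$ on $\mathcal G$. So for each head of the competitor,
$$\mu'=\gamma_0+\sum_h\gamma_h\mu_h .$$

Fix the letters before $\xi$, and encode $\xi$ as a point of $\{0,1\}^M$, with $1$ for $a$. Write $E_h(a,\delta)$ and $E_h(b,\delta)$ for the exponentiated first-layer scores with query $b$. Then $\mu_h=A_h/D_h$ and $\mu'=A'/D'$, where the unnormalized masses $A_h,D_h,A',D'$ are affine in $\xi$. The coefficient of $\xi_\delta$ is $E_h(a,\delta)$ in $A_h$, and $E_h(a,\delta)-E_h(b,\delta)$ in $D_h$. The variable $E_h(b,0)$ occurs only in the constant term of $D_h$. So the coefficients of $D_1,\dots,D_H$ are algebraically independent.

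Apply Lemma 15 to
$$\sum_h\gamma_hD'A_h/D_h=A'-\gamma_0D'.$$
Whenever $\gamma_h\ne0$, it gives $D'A_h=CD_h$ on the cube for some affine $C$. As polynomials,
$$D'A_h-CD_h=\sum_\delta\nu_\delta(\xi_\delta^2-\xi_\delta).$$
So the form $\sum_\delta\nu_\delta\xi_\delta^2$ vanishes on the common kernel of the linear parts of $A_h$ and $D_h$. Their coefficient pairs are pairwise independent, so this kernel contains a vector whose support is any given triple. Polarizing at two triples that meet only in $\delta$ gives $\nu_\delta=0$.

Thus $D_h$ divides $D'A_h$. It does not divide $A_h$, so $D'=\lambda D_h$ for a scalar $\lambda\neq0$. The $D_h$ are nonproportional, so exactly one $\gamma_h$ is nonzero. By invertibility, this pairs the heads of the two networks. The coefficient of $\xi_1$ determines $\lambda$, so $\lambda$ does not depend on the letters before $\xi$. On all of $\mathcal G$ we therefore have
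$$D'=\lambda D_h,\qquad A'=\lambda(\gamma_0D_h+\gamma_hA_h).$$

*Step 3: the scores agree at every distance.* Take $b^k\tau\xi b$ with $0\le k\le r$, and prepend one letter. It sits at distance $\delta=m+k+1$. Prepending $b$ leaves $A'$ and $A_h$ unchanged, so $\gamma_0=0$ and $E'(b,\delta)=\lambda E_h(b,\delta)$. Prepending $a$ gives $E'(a,\delta)=\lambda E_h(a,\delta)$ and $\gamma_h=1$.

For either key, the difference of the two networks' scores is a linear function of $R^\delta$. It equals $\log\lambda$ at $r+1$ consecutive distances. Its increments are also linear in $R^\delta$ and vanish at $r$ consecutive distances, so they vanish at all distances by the Cayley–Hamilton theorem. Hence the score difference is $\log\lambda$ for every $\delta\ge0$. Since $\mu_h'=\mu_h$ on $\mathcal G$, (8) and (9) also give $y_b'=y_b$ and $v_h'=v_h$.

*Step 4: all prompts.* Keep $b$ fixed and let $a$ vary. The pairing of heads and the scalars $\lambda$ do not depend on $a$. They are determined by the scores with key $b$, since the ratios $E_h(b,1)/E_h(b,0)$ are distinct. So the first-layer attention patterns agree on every prompt ending in $b$, of any length. For every such prompt,
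$$y_w=y_b+\sum_h\sum_{a\ne b}\mu_{h,a}(w)\,W_h(\hat e_a-\hat e_b)=y_w'.$$
This vector lies in the span of the states at the prompts of the families $\mathcal G$. So (9) holds for it as well. The first layers therefore have the same preactivations and outputs on all of $\Sigma^+$.

The remaining layers agree by Lemma 14, and $U$ and $U'$ have the same row differences. Rotating, renumbering and rescaling did not affect Definition 4. Hence $\theta'(\theta)$ is a copy of $\theta$, contradicting its choice. ∎

## C Proofs for the Lower Bounds and Extensions

**Proof of Proposition 3.** Let $\theta$ satisfy Theorem 2, and put $N=N(\theta)$. Every competitor that agrees with $\theta$ on $\Sigma^{\le N}$ agrees with it on $\mathcal T$, and so is a copy.

Add a matrix $\Delta$ to $Q_1$ in the first layer. The outputs on $\Sigma^{\le N}$ depend on $\Delta$ only through the $V^2N$ linear forms
$$\langle\Delta\hat e_b,R^\delta K_1\hat e_a\rangle\qquad(a,b\in\Sigma,\ 0\le\delta<N).$$
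Now fix $a\ne b$ and let $\delta\ge1$ be unbounded. Since $R$ has distinct eigenvalues, the resulting forms span a space of dimension $r$ for almost every $\theta$. If $V^2N<r$, some $\Delta$ kills all observed forms but not one of these. It changes exactly one first-layer attention pattern on the prompt $ab^\delta$. This competitor is consistent but is not a copy. Hence $V^2N\ge r$.

Next, let $Z(\theta)\in\mathbb R^{Ln}$ list the preactivations at a fixed one-letter prompt. Its dependence on the $g_i$ is triangular, so its derivative has rank $Ln$ almost everywhere. The labels on $\Sigma^{\le N}$ have fewer than $V^{N+1}$ free coordinates. For almost every $\theta$, the map to the labels has locally constant rank at every level. So the consistent competitors near $\theta$ form a manifold of codimension less than $V^{N+1}$.

If $V^{N+1}\le Ln$, then $Z$ is not locally constant on this manifold. It takes infinitely many values there, whereas copies give only rearrangements of $Z(\theta)$. Hence $V^{N+1}>Ln$. ∎

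**Proof of Theorem 1.** Combine Proposition 3 with Theorem 2 and the inclusion $\mathcal T\subseteq\Sigma^{\le N_0}$. ∎

**Proof of Corollary 4.** On bounded sets of weights, $f_{\theta'}(w)$ is Lipschitz in $\theta'$ with a constant independent of $w$. This follows layer by layer: normalization is bounded and Lipschitz, $R$ is orthogonal, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension.

Let $G(\theta')=\sum_{w\in\mathcal T}|f_{\theta'}(w)-f_\theta(w)|^2$. Łojasiewicz's inequality (Bierstone and Milman, 1988) states that, on a compact set, the distance to the zero set of an analytic function $G$ is at most $C|G|^\eta$ for some $C,\eta>0$. By Theorem 2, every zero of $G$ computes $f_\theta$ on $\Sigma^+$. Apply the Lipschitz bound between $\theta'$ and a nearest zero. ∎

**Proof of Corollary 5.** The ring of functions analytic near a compact box is Noetherian (Frisch, 1967). So on $B\times B$, agreement on $\Sigma^+$ is equivalent to agreement on a finite set of prompts. The targets in $B$ for which the conclusion fails therefore form a bounded subanalytic set. It is null by Theorem 2, so its dimension is at most $P-1$. Such a set is covered by $O(2^{k(P-1)})$ cubes of side $2^{-k}$, while $B$ contains $\Theta(2^{kP})$ grid points. ∎

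**Proof of Proposition 6.** Set all $Q_h$ and $c_i$ to zero, and all $W_h$ except one in the first layer. Then $y_w^1$ depends only on the last letter and the letter frequencies of $w$. It takes at most $V(N+1)^V$ values on $\Sigma^{\le N}$.

Choose the remaining weights and a vector $g$ so that $\kappa\ne0$ and the values $z(w)=\langle g,\hat y_w^1\rangle$ are dense in an interval. In the first layer, take $g_i=ig$ and $u_i=g$. The functions $\phi_i(z)=iz^2\sigma(iz)$, for $1\le i\le n$, are linearly independent. Indeed, in a nontrivial combination, the largest index contributes a complex pole closer to zero than any other term has.

If $n>V(N+1)^V$, some nonzero combination $\sum_i\gamma_i\phi_i$ vanishes at $z(w)$ for all $w\in\Sigma^{\le N}$. It does not vanish at all prompts. Give the competitor first-layer output weights $c_i'=\gamma_ic$. It agrees with the target on $\Sigma^{\le N}$, and for suitable $c$ it differs on a longer prompt. Hence $n\le V(N(\theta)+1)^V$. ∎

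## D Limitations and Scope

Theorem 1 concerns almost every target, exact next-token distributions, and competitors of the target's architecture. It does not cover binary labels, larger competitors, or weight-sharing variants such as tied embeddings. Targets built to execute an algorithm exactly may lie in the exceptional set, for which we prove no upper bound. The results concern information and do not give an efficient learner. The constants in Corollaries 4 and 5 are not explicit, so the label precision needed in practice may be very high.
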